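\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The Exact Error Floor of Private Byzantine-Resilient SGD\\ in High Dimension, up to the Breakdown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed SGD is made differentially private by adding Gaussian noise at the workers, and Byzantine resilient by using a robust aggregation rule at the server. Together, these measures leave an error floor proportional to the noise variance of a message. We determine the optimal coefficient of this floor exactly, in high dimension, for every number $f<n/2$ of Byzantine workers among $n$ and every fixed momentum. It equals $f/(n(n-f))$ when $f\le n/3$. Beyond that point it follows a different explicit formula, of order $1/\sqrt{n(n-2f)}$. A new polynomial-time rule attains it, and an attack prevents every rule of at most linear growth from doing better for exponentially many steps. Near the breakdown point, the new rule beats every translation-equivariant rule by a factor of order $\sqrt{n/(n-2f)}$.
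\end{abstract}

\section{Introduction}
In the parameter-server architecture, $n$ workers send stochastic gradients to a server that maintains a model with $d$ parameters. Two safeguards are commonly added. The workers perturb their gradients with Gaussian noise to obtain differential privacy (DP)~\cite{abadi}. The server replaces the average by a gradient aggregation rule (GAR) to withstand $f$ Byzantine workers~\cite{krum}. The first safeguard weakens the second, because noise gives an attacker room to hide.

Guerraoui, Gupta, Pinot, Rouault and Stephan~\cite{source} quantified this effect. Their main theorem bounds the squared gradient norm by an \emph{error floor}, whose leading term is a GAR-dependent coefficient times the variance $d\sigma^2$ of the privacy noise in a message. They asked for a lower bound and for stronger attacks. Later work reduced the coefficient with better GARs and reduced $\sigma^2$ with momentum~\cite{trilemma,caf}, but left the following question open: \emph{\textbf{what is the lowest floor that an aggregation rule can reach?}}

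We answer it in high dimension. Write $h=n-f$ and $k=n-2f$, and let
\begin{equation}\label{eq:kappa}
\kappa_*^2=\max_{j\in\{1,\dots,f\}}\ \frac{2j}{(k+2j)\big(k+\sqrt{k^2+4hj}\big)} .
\end{equation}

\paragraph{1. An optimal aggregation rule.}
We introduce \emph{Balanced Matching} (Section~\ref{sec:upper}), a polynomial-time GAR that weights the messages according to their inner products. Its coefficient is $\kappa_*^2$.

\begin{informal}[Informal]
Fix $1\le f<n/2$. If $d$ is large and the privacy noise dominates the sampling noise, then Balanced Matching guarantees, for a smooth and possibly non-convex loss $Q$,
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla Q(\theta_t)}^2\le(1+o(1))\,\kappa_*^2\,d\sigma^2+O\Big(\frac1{\sqrt T}\Big).
\]
\end{informal}

\paragraph{2. A matching attack.}
For every GAR of at most linear growth, a fixed set of $f$ workers can hold the algorithm at this floor for a number of steps exponential in $d$ (Section~\ref{sec:lower}). The upper and lower bounds have the same constant for every pair $(n,f)$.

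\paragraph{3. Going beyond robust mean estimation.}
The standard GARs, including all earlier rules in Table~\ref{tab}, commute with translations. For $f\ge n/3$, any such rule has coefficient at least $1/(9k)$, whereas $\kappa_*^2$ is of order $1/\sqrt{nk}$ (Section~\ref{sec:equiv}). No sharper analysis of those rules can therefore match our bound. With a bare honest majority, their coefficient stays bounded away from zero, while ours vanishes as $n$ grows.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c|c}
GAR & Coefficient of $d\sigma^2$ & $n=15$, $f=3$ & $n=15$, $f=6$ & $n=2f+1$\\\hline
MDA, as stated in \cite{source} & $8f^2/h^2$ & $0.500$ & $3.56$ & $\Theta(1)$\\
SMEA \cite{trilemma} & $4f/k^2$ & $0.148$ & $2.67$ & $\Theta(n)$\\
CAF \cite{caf} & $6f/k^2$ & $0.222$ & $4.00$ & $\Theta(n)$\\
Balanced Matching & $\kappa_*^2$ (optimal) & $0.017$ & $0.048$ & $\Theta(n^{-1/2})$
\end{tabular}
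\caption{Leading coefficients as $d\to\infty$. Section~\ref{sec:known} explains the first three rows.}\label{tab}
\end{table}

\subsection*{Closest prior work}
The strongest guarantees we know for this algorithm are due to Allouah et al.~\cite{trilemma,caf}. They already give the order $f/n^2$ when $f/n$ is bounded away from $1/2$. The same order appears in the sensitivity of accurate Gaussian mean estimators~\cite{chen,iverson}. Existing lower bounds on the floor either use specially designed non-Gaussian noise~\cite{karimireddy} or choose the aggregation rule adversarially~\cite{ruan}. To our knowledge, the exact constant, its change of regime at $f=n/3$, and the order $1/\sqrt{nk}$ are new. Appendix~\ref{app:related} gives further references and credits the ideas we borrow.

\section{Problem Setting and Background}
We use the model of~\cite{source}. The workers share a dataset $D$ of $m\ge2$ points, and the goal is to minimize $Q(\theta)=\frac1m\sum_{\omega\in D}q(\theta,\omega)$ over $\R^d$. We write $\Delta=Q(\theta_1)-\inf Q<\infty$.

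\begin{assumption}[Bounded norm]\label{a1}
$\norm{\nabla q(\theta,\omega)}\le C$ for all $\theta$ and all $\omega\in D$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a2}
$\frac1m\sum_{\omega\in D}\norm{\nabla q(\theta,\omega)-\nabla Q(\theta)}^2\le\upsilon^2$ for all $\theta$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a3}
$\nabla Q$ is $L$-Lipschitz.
\end{assumption}

\paragraph{Threat model.}
An unknown fixed set $H$ of $h=n-f$ workers is honest, where $1\le f<n/2$. The other workers know $Q$, see the honest messages, and send arbitrary vectors. Throughout, $K$ denotes an absolute constant that may change from line to line.

\subsection{Private Distributed SGD with Momentum}
The algorithm has a momentum $\beta\in[0,1)$, deterministic learning rates $\gamma_t\ge0$, and a measurable GAR $F:(\R^d)^n\to\R^d$. At step $t$, each honest worker $i$ averages the gradients at $\theta_t$ of $b$ points drawn without replacement. It adds independent noise $y_t^{(i)}\sim\mathcal N(0,s^2I_d)$, with $s>0$, to obtain $g_t^{(i)}$. The messages $x_t^{(i)}$ and the model then evolve as
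\begin{equation}\label{eq:algo}
x_t^{(i)}=\beta x_{t-1}^{(i)}+(1-\beta)g_t^{(i)}\quad(i\in H),\qquad
R_t=F\big(x_t^{(1)},\dots,x_t^{(n)}\big),\qquad
\theta_{t+1}=\theta_t-\gamma_tR_t,
\end{equation}
starting from $x_0^{(i)}=0$. The case $\beta=0$ is the algorithm of~\cite{source}, and $\beta>0$ gives that of~\cite{trilemma}. Momentum and aggregation are post-processing, so the privacy guarantee of the noisy gradients holds for every $\beta$ and $F$. The privacy noise and the sampling noise in a message are measured by
\[
\sigma^2=\frac{1-\beta}{1+\beta}\,s^2,\qquad
\upsilon_b^2=\frac{1-\beta}{1+\beta}\cdot\frac{m-b}{m-1}\cdot\frac{\upsilon^2}{b}.
\]

\subsection{Known Error Floors}\label{sec:known}
For $\beta=0$ and $\gamma_t=1/\sqrt t$, Theorem~2 and Corollary~1 of~\cite{source} give
\begin{equation}\label{eq:source}
\min_{t\le T}\E\norm{\nabla Q(\theta_t)}^2\le\max\Big\{\kappa_F^2\,(ds^2+\upsilon^2),\ O\Big(\frac{\ln T}{\sqrt T}\Big)\Big\}.
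\end{equation}
Here $\kappa_F$ is the constant in the variance-to-norm condition of $F$. The value used there for MDA~\cite{mda} is $\kappa_F^2=8f^2/h^2$.

The squared distance from SMEA to the honest average is at most $4fh/k^2$ times the top eigenvalue of the honest empirical covariance~\cite{trilemma}. CAF has the same guarantee with $6$ in place of $4$~\cite{caf}. For Gaussian noise this eigenvalue is $(1+o(1))d\sigma^2/h$ as $d\to\infty$. This gives the entries of Table~\ref{tab}, before any further loss in the convergence proofs.

\section{The Optimal Error Floor}
We start with a more readable form of~\eqref{eq:kappa}. All proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}\label{p:kappa}
If $f\le n/3$, then $\kappa_*^2=\frac{f}{n(n-f)}$. If $f\ge n/3$, then
\[
\frac45\cdot\frac{1}{2(k+\sqrt{2kh})}\le\kappa_*^2\le\frac1{2(k+\sqrt{2kh})}.
\]
In all cases $\frac1{2nk}\le\kappa_*^2\le1$.
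\end{proposition}

\subsection{Reaching the Floor with Balanced Matching}\label{sec:upper}
In high dimension, honest messages with mean $\mu$ have nearly deterministic inner products, namely $\ip{x_i}{x_l}\approx\norm\mu^2+d\sigma^2\one_{i=l}$. A pair that violates this relation contains a Byzantine worker. Our rule cancels such pairs against each other.

\begin{definition}[Balanced Matching]\label{d:bm}
Fix $\zeta\in(0,1]$, and put $V=d\sigma^2$ and $\tau=\zeta/(100n^2)$. On input $x_1,\dots,x_n$:
\begin{enumerate}
\item Let $\nu$ be the $(f+1)$-th smallest of the numbers $\norm{x_i}^2$, and let $\hat p=\nu-V$. If $\hat p\le(1+\zeta/4)\kappa_*^2V$, output $0$.
\item Build a graph on $[n]$, with loops allowed, that joins $i$ and $l$ when $|\ip{x_i}{x_l}-\hat p-V\one_{i=l}|>\tau\nu$.
\item Let $a$ be the Euclidean projection of $(1,\dots,1)$ onto $\{a\in\R^n:a_i+a_l\le0\text{ whenever $i$ and $l$ are joined}\}$.
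\item Output $\frac1n\sum_iw_ix_i$, where $w_i=2a_i^+/(1+a_i^+)$ and $a_i^+=\max\{a_i,0\}$.
\end{enumerate}
\end{definition}

The cost is $O(n^2d)$ operations and one convex quadratic program in $n$ variables. The weight $w_i$ can be read as the fraction of worker $i$ left unmatched by an evenly spread fractional matching. Step~1 skips the update once the floor has been reached.

\begin{theorem}\label{t:upper}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold. Let $\zeta\in(0,1]$ and $d\ge Kn^4\zeta^{-2}\ln(n/\zeta)$. With Balanced Matching and $\gamma_t=1/\sqrt T$, algorithm~\eqref{eq:algo} satisfies, under every attack,
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla Q(\theta_t)}^2\le(1+\zeta)\,\kappa_*^2\,d\sigma^2+\frac{Kn^6}{\zeta^2}\,\upsilon_b^2+O\Big(\frac1{\sqrt T}\Big).
\]
The last term is given in~\eqref{eq:explicit}. Its constant is polynomial in $n,d,C,s,L,\Delta,1/\zeta$ and $1/(1-\beta)$.
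\end{theorem}

The sampling term does not depend on $d$, and it vanishes for full batches. For fixed $n$, the floor is thus $(1+o(1))\kappa_*^2d\sigma^2$ when $d\to\infty$ and $\upsilon_b^2/(d\sigma^2)\to0$. In this regime, $\kappa_*$ replaces $\kappa_F$ in~\eqref{eq:source} at the same privacy level. The bound also controls the average over $t$ and has no factor $\ln T$.

\subsection{A Matching Lower Bound}\label{sec:lower}
We say that $F$ has \emph{linear growth} if $\norm{F(x)}\le M(\sigma+\norm x)$ for some finite $M$, where $\norm x^2=\sum_i\norm{x_i}^2$. All rules in Table~\ref{tab} have this property. We assume no symmetry, continuity or accuracy.

\begin{theorem}\label{t:lower}
Let $F$ have linear growth, and let $C,L>0$, $\zeta\in(0,\frac12]$ and $T\le e^{\zeta^2d/4}$. Fix any learning rates and put $\Gamma^2=\sum_{t\le T}\gamma_t^2$. There are a convex loss satisfying Assumptions~\ref{a1}--\ref{a3} with $\upsilon=0$, a set $H$, and an attack such that, with probability at least $1-\zeta$,
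\[
\norm{\nabla Q(\theta_t)}^2\ge(1-2\zeta)^2\min\{\kappa_*^2\,d\sigma^2,\ C^2\}\qquad\text{for all }t\le T.
\]
The loss satisfies $\Delta\le\frac{C^2}{2L}+\frac{KCM\Gamma\sigma nd}{\zeta^2(1-\beta)}$.
\end{theorem}

The cap $C^2$ is forced by Assumption~\ref{a1}. For $\gamma_t=1/\sqrt t$ or $\gamma_t=1/\sqrt T$ we have $\Gamma^2\le1+d$, so $\Delta$ is polynomially bounded. Balanced Matching then reaches the floor in polynomially many steps, and no rule gets below it in exponentially many.

For $f\le n/3$ the attack is simple. The Byzantine workers center their messages at the honest average minus $\frac nf\nabla Q$, and spread them like privacy noise. For larger $f$, only $j$ of them push against the gradient, where $j$ is the maximizer in~\eqref{eq:kappa}. The others send mirror images of honest messages.

\subsection{Why Translation-Equivariant Rules Fall Short}\label{sec:equiv}
A GAR is \emph{translation equivariant} if $F(x_1+c,\dots,x_n+c)=F(x)+c$ for all $c\in\R^d$. Krum, MDA, Median, Bulyan, SMEA and CAF are examples. Balanced Matching is not, because it compares norms.

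\begin{proposition}\label{p:equiv}
Let $f\ge n/3$, and let $F$ be translation equivariant with linear growth. Then the gradient bound of Theorem~\ref{t:lower} holds for every $T$, with $1/(9k)$ in place of $\kappa_*^2$. Here $\Delta\le K'(1+\Gamma)$, where $K'$ depends neither on $T$ nor on the learning rates.
\end{proposition}

By Proposition~\ref{p:kappa}, these rules miss the optimum by a factor of at least $\frac29\sqrt{n/k}$. This separation does not require a very large dimension. If we give up the exact constant and polynomial running time, $d\ge n$ suffices.

\begin{proposition}\label{p:alld}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold, $\beta=0$ and $\gamma_t=\sqrt{k/n}/(2L)$. In every dimension there is a GAR such that, under every attack,
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla Q(\theta_t)}^2\le K\Big(\frac{(d+n)s^2}{\sqrt{nk}}+\frac nk\,\upsilon_b^2\Big)+\sqrt{\frac nk}\,\frac{8L\Delta}T .
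\]
\end{proposition}

\begin{remark}
The lower bounds concern a fixed $\beta$ and a GAR that sees only the current messages. It is known that letting $\beta\to1$ removes the floor~\cite{karimireddy,trilemma}. Our results show how much momentum is needed: in the regime above, a floor $\eta^2<C^2$ requires, and is reached by, $\frac{1+\beta}{1-\beta}=(1+o(1))\,\kappa_*^2ds^2/\eta^2$ whenever this quantity is at least $1$.
\end{remark}

\section{Conclusion \& Open Problems}
We have determined the optimal error floor of private Byzantine-resilient SGD in high dimension, for every honest majority, and attained it in polynomial time. Two problems remain.
\begin{enumerate}
\item \emph{A theoretical problem.} The dimension requirement and the sampling term in Theorem~\ref{t:upper} are probably far from optimal. We also do not know whether some rule can beat $\kappa_*^2$ after exponentially many steps.
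\item \emph{An empirical problem.} Table~\ref{tab} compares limiting constants, and we have run no experiments. A practical version of the rule would need a tuned tolerance $\tau$.
\end{enumerate}

\appendix
\section{Related Work}\label{app:related}
\paragraph{Privacy with Byzantine resilience.}
The tension between the two was pointed out in~\cite{podc}. The works~\cite{trilemma,caf,islamov} also treat heterogeneous data and end-to-end privacy budgets. We do not address those aspects.

\paragraph{Robust mean estimation.}
Chen et al.~\cite{chen} recover the empirical mean of a corrupted Gaussian sample. Iverson et al.~\cite{iverson} show that corrupting $f$ points can move any accurate estimator by order $\sigma(f+\sqrt{fd})/n$. Our proof of Proposition~\ref{p:equiv} is related to their block-resampling argument. Estimation near the breakdown point is studied in~\cite{css,peng}. These works control a distance to the mean, whereas descent only needs a positive inner product with it.

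\paragraph{Borrowed ideas.}
Xiang et al.~\cite{xiang} test whether a message has the norm predicted by the privacy noise, in a defense that also uses data held by the server. Matchings in a graph of inconsistencies are classical in fault tolerance~\cite{bcg}. The level structure in Lemma~\ref{l:weights} is that of the matching skeleton~\cite{gkk}. Our attack combines gradient reversal~\cite{empire} with hiding in the noise~\cite{little}. Proposition~\ref{p:alld} uses the resilience of subset averages~\cite{scv}.

\section{Proofs Omitted from the Main Paper}\label{app:proofs}
We write $\bar x_S$ for the average of $(x_i)_{i\in S}$. Let $r_j$ be the $j$-th term in~\eqref{eq:kappa}. Solving a quadratic equation shows that, for $r\ge0$,
\begin{equation}\label{eq:root}
r\le r_j\iff k(k+2j)\,r+h(k+2j)^2\,r^2\le j,
\end{equation}
with equality at $r=r_j$.

\subsection{Proof of Proposition~\ref{p:kappa}}
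Put $y=(k+2j)r_j$. Then $j=hy^2+ky$, so $y$ increases with $j$, and $1/r_j=2k+k/y+2hy$. This expression decreases up to $y_*=\sqrt{k/(2h)}$, where it takes its minimum $2k+2\sqrt{2kh}$. This gives the upper bounds.

The value $j=f$ corresponds to $y=f/h$ and $r_f=f/(nh)$. We have $f/h\le y_*$ exactly when $n\ge3f$, and then $j=f$ is the maximizer. Since $h=k+f\le2kf$, we always have $r_f\ge1/(2nk)$.

If $n\le3f$, then $k\le f$ and $y_*\le\frac12$, so $hy_*^2+ky_*\in[k/2,k]$. Thus $j=k$ corresponds to some $y\in[y_*,2y_*]$. For this $y$, we have $k/y+2hy\le\frac54\cdot2\sqrt{2kh}$. \qed

\subsection{Proof of Theorem~\ref{t:upper}}
We study the weights first, then messages with exact inner products, and finally noisy messages.

\begin{lemma}\label{l:weights}
Consider a graph on $[n]$ in which $H$ spans no edge or loop. Define $a$ and $w$ as in Definition~\ref{d:bm}. For $u>0$, let $B_u=\{i\notin H:a_i\ge u\}$ and $H_u=\{i\in H:a_i\le-u\}$. Then:
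\begin{enumerate}
\item[(a)] $\sum_{i\in H}w_i-\sum_{i\notin H}w_i\ge k$;
\item[(b)] $|B_u|-|H_u|\ge\sum_{i\in B_u}w_i$;
\item[(c)] $B_u\cup(H\setminus H_u)$ spans no edge or loop.
\end{enumerate}
Moreover, in any graph, $w\in[0,1]^n$ and $w_i=0$ whenever $i$ has a loop.
\end{lemma}
\begin{proof}
The optimality conditions of the projection give a symmetric matrix $\Lambda$ with nonnegative entries and row sums $1-a_i$. An entry $\Lambda_{il}$ is positive only if $i$ and $l$ are joined and $a_i+a_l=0$. In particular $a_i\le1$. A loop forces $a_i\le0$, so the last statement follows. For (c), any pair in that set is either honest or satisfies $a_i+a_l>0$.

Fix a level $u\ge0$. Put $P=\{i:a_i=u\}$, $P'=\{i:a_i=-u\}$ and $w=2u/(1+u)$, so that $1-w=\frac{1-u}{1+u}$. The rows of $\Lambda$ in $P$ are supported on $P'$, and conversely. The rows in $P'\cap H$ are supported on $P\setminus H$. Comparing row sums gives
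\[
|P'|=(1-w)|P|,\qquad |P'\cap H|\le(1-w)|P\setminus H|.
\]
Summing the second relation over all levels that are at least $u$ proves (b).

For a set $S$, let $e(S)=|S\cap H|-|S\setminus H|$. Then $e(P')=2|P'\cap H|-|P'|\le-(1-w)e(P)$. For $u=0$ this says $e(P)\le0$. For $u>0$ it says $e(P\cup P')\le w\,e(P)$. Summing over the levels and using $e([n])=k$ proves (a).
\end{proof}

\begin{lemma}\label{l:geometry}
Take a graph and weights as in Lemma~\ref{l:weights}. Let $\mu,x_1,\dots,x_n$ be vectors of a Euclidean space, let $p=\norm\mu^2$, and let $V>0$. Suppose that $\ip\mu{x_i}=p$ for $i\in H$. Suppose also that $\ip{x_i}{x_l}=p+V\one_{i=l}$ whenever $i$ and $l$ have no loop and are not joined. If $p>\kappa_*^2V$, then
\[
\Big\langle\mu,\sum_iw_ix_i\Big\rangle\ge\frac k2\,(p-\kappa_*^2V).
\]
\end{lemma}
\begin{proof}
By scaling, assume $p=1$. For $i\notin H$, put $\xi_i=-1-\ip\mu{x_i}$. By Lemma~\ref{l:weights}(a),
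\begin{equation}\label{eq:start}
\Big\langle\mu,\sum_iw_ix_i\Big\rangle\ge k-\sum_{i\notin H}w_i\xi_i .
\end{equation}
Let $Z=\min\{k,\sum_{i\notin H}w_i\xi_i\}$. If $Z\le0$ we are done, so assume $Z>0$.

\emph{Step 1: choosing a level.}
For $y\in(0,1]$, let $Y(y)=\sum_{i\notin H,\,w_i\ge y}\xi_i$. Then $\int_0^1Y(y)\,dy=\sum_{i\notin H}w_i\xi_i\ge Z$. Choose $y_0$ maximizing this step function, and write $Y=Y(y_0)\ge Z$. The set $J=\{i\notin H:w_i\ge y_0\}$ equals $B_u$ for $u=y_0/(2-y_0)$. By maximality,
\[
\sum_{i\in J}w_i\xi_i=y_0Y+\int_{y_0}^1Y(y)\,dy\ge\int_0^1Y(y)\,dy\ge Z .
\]
Put $\ell=|H_u|$, $j=|J|-\ell$ and $X=\sum_{i\in J}\xi_i^2$. Lemma~\ref{l:weights}(b) gives $j\ge\sum_Jw_i\ge\sum_Jw_i^2>0$. Hence $j\in\{1,\dots,f\}$, and Cauchy--Schwarz gives $X\ge Z^2/j$.

\emph{Step 2: Bessel's inequality.}
By Lemma~\ref{l:weights}(c), the $h+j$ vectors indexed by $J\cup(H\setminus H_u)$ have Gram matrix $VI+\one\one^\top$. Let $c$ be the vector of their inner products with $\mu$. The projection of $\mu$ onto their span has squared norm $c^\top(VI+\one\one^\top)^{-1}c\le1$. Equivalently,
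\[
(\norm c^2-V)(V+h+j)\le(\one^\top c)^2 .
\]
Here $\norm c^2=h+j+2Y+X$ and $\one^\top c=(h-\ell)-|J|-Y$. Expanding, with $h+j=(h-\ell)+|J|$, we obtain
\begin{equation}\label{eq:bessel}
X(V+h+j)+4(h-\ell)(Y+|J|)\le(V-Y)^2 .
\end{equation}

\emph{Step 3: eliminating $Y$ and $\ell$.}
The left side of~\eqref{eq:bessel} is at least $X|J|\ge Y^2$. Hence $Y\le V/2$, and so $(V-Y)^2\le(V-Z)^2$. Since $Z+|J|\le k+f=h$, we also have
\[
(h-\ell)(Y+|J|)\ge(h-\ell)(Z+j+\ell)=h(Z+j)+\ell(h-Z-|J|)\ge h(Z+j).
\]
Thus $\frac{Z^2}j(V+h+j)+4h(Z+j)\le(V-Z)^2$, which rearranges to
\[
VZ(Z+2j)+h(Z+2j)^2\le jV^2 .
\]
Write $Z=\alpha k$ with $\alpha\in(0,1]$. Since $Z+2j\ge\alpha(k+2j)$ and $\alpha^4\le\alpha^2$, the number $r=\alpha^2/V$ satisfies the right-hand inequality in~\eqref{eq:root}. Therefore $\alpha\le\kappa_*\sqrt V<1$. In particular $Z<k$, so $Z=\sum_{i\notin H}w_i\xi_i$. The right side of~\eqref{eq:start} is then at least $k(1-\kappa_*\sqrt V)\ge\frac k2(1-\kappa_*^2V)$.
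\end{proof}

In the rest of this subsection, $F$ is Balanced Matching, $V=d\sigma^2$ and $\eta^2=\kappa_*^2V$. The number $\nu$ lies between the smallest and the largest honest squared norm. Only vertices without loops receive weight, so for every input
\begin{equation}\label{eq:norm}
\norm{F(x)}^2\le2\nu\le2\max_{i\in H}\norm{x_i}^2 .
\end{equation}

\begin{lemma}\label{l:step}
Let $d$ be as in Theorem~\ref{t:upper}, and fix $\mu\in\R^d$. Suppose that $x_i=\mu+z_i+\pi_i$ for $i\in H$, where the $z_i$ are i.i.d.\ $\mathcal N(0,\sigma^2I_d)$. The vectors $\pi_i$, a further vector $\pi_0$, and the Byzantine inputs may be arbitrary random variables. Put $\pi=\max_{i\in H\cup\{0\}}\norm{\pi_i}$ and $\lambda=\frac k{2n}(1-\frac\zeta3)$, and assume $\E\pi^2<\infty$. Then
\[
\E\ip{\mu+\pi_0}{F(x)}\ge\lambda\big(\norm\mu^2-(1+\zeta)\eta^2\big)-K\tau^{-2}\,\E\pi^2 .
\]
\end{lemma}
\begin{proof}
Put $p=\norm\mu^2$, $P=p+V$ and $U=p+\eta^2$. By Proposition~\ref{p:kappa},
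\begin{equation}\label{eq:scales}
\kappa_*^2P\le U,\qquad \tau P\le\frac{k\zeta}{50n}\,U .
\end{equation}
Let $\mathcal A$ be the event that $|\ip{z_i}{z_l}-V\one_{i=l}|\le\frac\tau{20}V$ and $|\ip{z_i}\mu|\le\frac\tau{20}\sqrt{pV}$ for all $i,l\in H$. Bernstein's inequality and the Gaussian tail bound give $\Pr(\mathcal A^c)\le4n^2e^{-\tau^2d/K}$. We claim that, on $\mathcal A\cap\{\pi\le\frac\tau{20}\sqrt P\}$,
\begin{equation}\label{eq:good}
\ip{\mu+\pi_0}{F(x)}\ge\frac k{2n}\,(p-\eta^2-0.3\,\zeta U).
\end{equation}

On this event, expanding the products gives $|\ip{x_i}{x_l}-p-V\one_{i=l}|\le\tau P/4$ for $i,l\in H$. Hence $|\hat p-p|=|\nu-P|\le\tau P/4\le\zeta U/200$, and $H$ spans no edge or loop. If the rule stops at Step~1, then $p-\eta^2\le\zeta\eta^2/4+\zeta U/200\le0.3\,\zeta U$, so~\eqref{eq:good} holds.

Otherwise $p-\eta^2>\zeta\eta^2/4-\zeta U/200$. Substituting $U=(p-\eta^2)+2\eta^2$ gives $p-\eta^2>\zeta\eta^2/5$, and hence $p-\eta^2>\zeta U/100$. We now modify the vectors so that Lemma~\ref{l:geometry} applies.

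First, move each honest $x_i$ along $\mu$ so that its inner product with $\mu$ is exactly $p$. Each move has length at most $\tau\sqrt P/10$. For pairs that have no loop and are not joined, the inner products now differ from $p+V\one_{i=l}$ by at most $3\tau P$. Collect these errors in a symmetric matrix $\Xi$, with zeros elsewhere.

Second, the matrix $3n\tau P\,I-\Xi$ is positive semidefinite, so it is the Gram matrix of $n$ vectors. Append these to the $x_i$ as extra coordinates, and pad $\mu$ with zeros. The identities of Lemma~\ref{l:geometry} then hold exactly, with $V'=V+3n\tau P$ in place of $V$.

By~\eqref{eq:scales} and $n\ge3$, we have $\kappa_*^2V'\le\eta^2+\zeta U/100<p$. We apply the lemma, undo the moves, and bound $\ip{\pi_0}{F(x)}$ using~\eqref{eq:norm}. This gives
\[
\ip{\mu+\pi_0}{F(x)}\ge\frac k{2n}\Big(p-\eta^2-\frac{\zeta U}{100}\Big)-\tau P ,
\]
and~\eqref{eq:good} follows from~\eqref{eq:scales}.

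Outside the event, \eqref{eq:norm} shows that~\eqref{eq:good} fails by at most $K(p+\pi^2+\max_i\norm{z_i}^2)$. On $\mathcal A\cap\{\pi>\frac\tau{20}\sqrt P\}$, this is at most $K\pi^2/\tau^2$. By Cauchy--Schwarz, the expected loss on $\mathcal A^c$ is at most $K\E\pi^2+KnP\Pr(\mathcal A^c)^{1/2}$. The condition on $d$ makes the last term at most $\tau P/2\le\frac k{2n}\cdot0.02\,\zeta U$. Altogether,
\[
\E\ip{\mu+\pi_0}{F(x)}\ge\frac k{2n}\Big(p-\eta^2-\frac\zeta3U\Big)-K\tau^{-2}\E\pi^2 .
\]
It remains to use $1+\zeta/3\le(1-\zeta/3)(1+\zeta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
We allow any constant learning rate $\gamma>0$. Write $\nabla_t=\nabla Q(\theta_t)$ and $W^2=4(C^2+nV)$. An honest message is a vector of norm at most $C$ plus a Gaussian vector with variance at most $\sigma^2$ per coordinate. So~\eqref{eq:norm} gives $\E\norm{R_t}^2\le W^2$. Summing the smoothness inequality over the steps, we get
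\begin{equation}\label{eq:descent}
\sum_{t\le T}\E\ip{\nabla_t}{R_t}\le\Delta/\gamma+L\gamma TW^2/2 .
\end{equation}

Let $t_0=\lceil\ln(eT)/(1-\beta)\rceil$, so that $\beta^{t_0}\le1/T$. Fix $t>t_0$. Put $\mu=\nabla_{t-t_0}$, $\pi_0=\nabla_t-\mu$, and
\[
z_i=(1-\beta)\sum_{l=t-t_0+1}^t\beta^{t-l}y_l^{(i)}+\beta^{t_0}z_i',
\]
where the $z_i'$ are auxiliary independent $\mathcal N(0,\sigma^2I_d)$ vectors. The $z_i$ are i.i.d.\ $\mathcal N(0,\sigma^2I_d)$ and independent of $\mu$. Let $e_l^{(i)}$ be the sampling error of the batch gradient at step $l$. Then
\[
\pi_i:=x_t^{(i)}-\mu-z_i=\beta^{t_0}\big(x_{t-t_0}^{(i)}-\mu-z_i'\big)+(1-\beta)\sum_{l=t-t_0+1}^t\beta^{t-l}\big(\nabla_l-\mu+e_l^{(i)}\big).
\]
Each $\nabla_l-\mu$ has $L^2$ norm at most $L\gamma t_0W$. The $e_l^{(i)}$ are martingale differences with second moment at most $\frac{m-b}{m-1}\frac{\upsilon^2}b$. Therefore every $\pi_i$, including $\pi_0$, has $L^2$ norm at most $2W/T+L\gamma t_0W+\upsilon_b$. It follows that $\E\pi^2$ is at most $n$ times the square of this quantity.

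Apply Lemma~\ref{l:step} conditionally on $\mu$, and sum over $t_0<t\le T$. The first $t_0$ terms of~\eqref{eq:descent} are each at least $-W^2$. The last $t_0$ squared gradients are each at most $C^2$. Since $\lambda\ge k/(3n)$, we conclude that
\begin{equation}\label{eq:explicit}
\frac1T\sum_{t\le T}\E\norm{\nabla_t}^2\le(1+\zeta)\eta^2+\frac{3n}k\Big(\frac\Delta{\gamma T}+L\gamma W^2\Big)+\frac{Kn^6}{\zeta^2}\Big(\upsilon_b^2+(L\gamma t_0W)^2+\frac{t_0W^2}T\Big).
\end{equation}
Taking $\gamma=1/\sqrt T$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}
We first construct a random gradient whose conditional mean, given all messages, is zero. No function of the messages can correlate with it.

\begin{lemma}\label{l:gauss}
Let $0<r\le\kappa_*^2$. There is a random triple $(H,\mu,x)$, with $|H|=h$, such that $\E[\mu\mid x]=0$ and the following hold given $H$. The pair $(\mu,x)$ is jointly Gaussian and i.i.d.\ across the $d$ coordinates. Its marginals are $\mu\sim\mathcal N(0,r\sigma^2I_d)$ and $x_i\sim\mathcal N(0,(1+r)\sigma^2I_d)$. The vectors $(x_i-\mu)_{i\in H}$ are i.i.d.\ $\mathcal N(0,\sigma^2I_d)$ and independent of $\mu$.
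\end{lemma}
\begin{proof}
First take $d=1$ and $\sigma=1$. Let $j$ be a maximizer in~\eqref{eq:kappa}, and let $N=k+2j$. Partition $[n]$ into sets $S,A,A'$ of sizes $N,f-j,f-j$, and fix a bijection $i\mapsto i'$ from $A$ to $A'$. Let $x_{S\cup A}$ be centered Gaussian with covariance $\Sigma=I+r\one\one^\top$. For $i\in A$, define the residual $e_i=x_i-\E[x_i\mid x_S]$ and the mirror image $x_{i'}=x_i-2e_i$. The residuals are centered and independent of $x_S$. Changing all their signs therefore preserves the law of $x$ and exchanges $A$ with $A'$.

For $J\subset S$ with $|J|=j$, let $c_J=r(\one-\frac Nj\one_J)\in\R^{S\cup A}$ and $\phi_J=c_J^\top\Sigma^{-1}x_{S\cup A}$. We have $\norm{c_J}^2=r^2(h+j-2N+N^2/j)$ and $\one^\top c_J=r(h+j-N)$. Hence
\[
r-\operatorname{Var}\phi_J=r-\norm{c_J}^2+\frac{r(\one^\top c_J)^2}{1+(h+j)r}=\frac{r\,(j-kNr-hN^2r^2)}{j\,(1+(h+j)r)},
\]
which is nonnegative by~\eqref{eq:root}. Add an independent centered Gaussian to $\phi_J$ to obtain a variable $\mu$ of variance $r$. Put $H=(S\setminus J)\cup A$. For $i\in H$, the covariance of $\mu$ and $x_i$ is $r$. So the variables $(x_i-\mu)_{i\in H}$ are i.i.d.\ standard Gaussian and independent of $\mu$. Using $A'$ in place of $A$ gives a second construction, with a linear form $\phi_J'$ and $H=(S\setminus J)\cup A'$.

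Now choose $J$ and one of the two constructions uniformly at random, independently of $x$. The average of $c_J$ over $J$ vanishes on $S$. So the average of $\phi_J$ is uncorrelated with $x_S$, and is a linear function of the residuals alone. The average of $\phi_J'$ is its negative, which gives $\E[\mu\mid x]=0$. For general $d$ and $\sigma$, use the same random choice in $d$ independent coordinates and multiply by $\sigma$.
\end{proof}

The next lemma turns an attack on one step into an attack on the whole run.

\begin{lemma}\label{l:run}
Let $F$ have linear growth, and let $\zeta\in(0,\frac12]$ and $W\ge5M\sigma\sqrt{nd}$. Let $0<\norm\mu\le\min\{C,2\sigma\sqrt d\}$ and $u=\mu/\norm\mu$. Suppose there are a set $H$ and a randomized map from honest to Byzantine inputs such that, for i.i.d.\ $\mathcal N(\mu,\sigma^2I_d)$ honest inputs,
\[
\E\norm{F}^2\le W^2,\qquad\E\ip uF\le7W/\sqrt T .
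\]
Then there are a convex loss satisfying Assumptions~\ref{a1}--\ref{a3} with $\upsilon=0$, and an attack, such that $\nabla Q(\theta_t)=\mu$ for all $t\le T$ with probability at least $1-\zeta$. Moreover, $\Delta\le\frac{C^2}{2L}+\frac{KC\Gamma W\sqrt{nd}}{\zeta^2(1-\beta)}$.
\end{lemma}
\begin{proof}
First run the algorithm on the linear loss $\ip\mu\theta$. Let $t_0=\lceil\ln(4\sqrt{nd}/\zeta)/(1-\beta)\rceil$. The Byzantine workers send $0$ before step $t_0$. From then on they apply the given map, with fresh randomness at each step. For $t<t_0$, linear growth gives $\E\norm{R_t}^2\le W^2$. So these steps move the model by at most $\Gamma W\sqrt{t_0}$ in expectation.

At step $t$, the honest messages are i.i.d.\ $\mathcal N\big((1-\beta^t)\mu,(1-\beta^{2t})\sigma^2I_d\big)$. At $t=t_0$, their joint Kullback--Leibler divergence from the stationary law is at most $\frac52nd\beta^{2t_0}$. By Pinsker's inequality, we may treat them as stationary from $t_0$ on, at a cost of $\zeta/3$ in probability.

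Extend the stationary process and the attack to all integer times, with filtration $(\mathcal F_t)$. Let $\psi_t=\ip u{R_t}-\E\ip u{R_t}$. Conditioning a Gaussian vector on a copy with correlation $\beta^l$ multiplies Hermite polynomials of degree $e$ by $\beta^{le}$. Since $\psi_t$ is centered, $\E[\psi_t\mid\mathcal F_{t-l}]$ has $L^2$ norm at most $\beta^lW$. Thus
\[
\psi_t=\sum_{l\ge0}\psi_{t,l},\qquad\psi_{t,l}=\E[\psi_t\mid\mathcal F_{t-l}]-\E[\psi_t\mid\mathcal F_{t-l-1}],\qquad\norm{\psi_{t,l}}_{L^2}\le\beta^lW .
\]
For each $l$, the partial sums of $\gamma_t\psi_{t,l}$ form a martingale. Doob's inequality, summed over $l$, gives $\E\max_{t\le T}|\sum_{t'=t_0}^t\gamma_{t'}\psi_{t'}|\le2\Gamma W/(1-\beta)$. The means $\E\ip u{R_t}$ contribute at most $7\Gamma W$, because $\sum_t\gamma_t\le\Gamma\sqrt T$. Two uses of Markov's inequality now show that, with probability at least $1-\zeta$,
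\[
\ip u{\theta_1-\theta_t}\le\rho:=\Gamma W\Big(\frac{3\sqrt{t_0}}\zeta+7+\frac6{\zeta(1-\beta)}\Big)\qquad\text{for all }t\le T .
\]

Finally, let $\varphi$ be the even function with $\varphi(0)=0$ and $\varphi'(y)=\min\{Ly,\norm\mu\}$ for $y\ge0$. Give every data point the loss $\varphi(\ip u{\theta-\theta_1}+\rho+\norm\mu/L)$. Its gradient equals $\mu$ whenever $\ip u{\theta_1-\theta}\le\rho$. On the event above, the run on this loss therefore coincides with the linear run. Also $\Delta=\rho\norm\mu+\norm\mu^2/(2L)$, which satisfies the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Apply Lemma~\ref{l:gauss} with $r=\min\{\kappa_*^2,\,C^2/((1+\zeta)^2d\sigma^2)\}$. Then $\E\ip\mu{F(x)}=0$. Put $\eta=\sigma\sqrt{rd}$ and $W=5M\sigma\sqrt{nd}$. Let $\mathcal S$ be the event $|\norm\mu-\eta|\le\zeta\eta$. The Chernoff bound for a chi-squared variable gives $\Pr(\mathcal S^c)\le2e^{-\zeta^2d/2}$.

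We have $\E[x_i\mid H,\mu]=c_i\mu$ for scalars with $c_i^2\le(1+r)/r$. On $\mathcal S$, this gives $\E[\norm x^2\mid H,\mu]\le10nd\sigma^2$, and so $\E[\norm F^2\mid H,\mu]\le W^2$. We also have $\E\norm F^2\le W^2$ and $\E\norm\mu^4\le3\eta^4$. By H\"older's inequality,
\begin{equation}\label{eq:shell}
\E\big[\ip\mu F\one_{\mathcal S}\big]=-\E\big[\ip\mu F\one_{\mathcal S^c}\big]\le6^{1/4}\,\eta We^{-\zeta^2d/8}.
\end{equation}
Suppose that $\E[\ip{\mu/\norm\mu}F\mid H,\mu]>7We^{-\zeta^2d/8}$ throughout $\mathcal S$. This forces $7e^{-\zeta^2d/8}<1$, so $\Pr(\mathcal S)\ge\frac12$. The left side of~\eqref{eq:shell} then exceeds $\frac74\eta We^{-\zeta^2d/8}$, which is impossible since $6^{1/4}<\frac74$.

As $e^{-\zeta^2d/8}\le1/\sqrt T$, some pair $(H,\mu)$ in $\mathcal S$ satisfies the hypotheses of Lemma~\ref{l:run}. The attack samples the Byzantine inputs from their conditional law given $(H,\mu,x_H)$. On $\mathcal S$ we have $(1-2\zeta)\min\{\kappa_*\sigma\sqrt d,C\}\le\norm\mu\le C$, which completes the proof.
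\end{proof}

\subsection{Proof of Proposition~\ref{p:equiv}}
Partition $[n]$ into $S,A,A'$ of sizes $3k,f-k,f-k$, with a bijection $i\mapsto i'$ from $A$ to $A'$. Let $(x_i)_{i\in S\cup A}$ be i.i.d.\ $\mathcal N(0,\sigma^2I_d)$, and put $x_{i'}=2\bar x_S-x_i$ for $i\in A$. Let $x^\circ$ be $x$ with $A$ and $A'$ exchanged.

Consider the map that sends $x_i$ to $x_i-2\bar x_S$ on $S$ and to $-x_i$ on $A$. It preserves the law, changes the sign of $\bar x_S$, and turns $x$ into $x^\circ$ translated by $-2\bar x_S$. By equivariance,
\[
\E\ip{\bar x_S}{F(x)}+\E\ip{\bar x_S}{F(x^\circ)}=2\,\E\norm{\bar x_S}^2=\frac{2d\sigma^2}{3k}.
\]
After possibly exchanging the names of $A$ and $A'$, the first term is at least $d\sigma^2/(3k)$. By averaging, some $J\subset S$ of size $k$ satisfies $\E\ip{\bar x_J}{F(x)}\ge d\sigma^2/(3k)$. Let $e=\E[F(x)\mid x_J]$. Since $\E\norm{\bar x_J}^2=d\sigma^2/k$, Cauchy--Schwarz gives $\E\norm e^2\ge d\sigma^2/(9k)$. Fix a value of $x_J$ with $\norm e^2\ge d\sigma^2/(9k)$.

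Let $\mu=-\alpha e$, with $\alpha\in(0,1]$ chosen so that $\norm\mu^2=\min\{d\sigma^2/(9k),C^2\}$. Take $H=(S\setminus J)\cup A$. The workers in $J$ send their fixed vectors translated by $\mu$, and those in $A'$ send the mirror images. Then $\E F=\mu+e$, so $\ip\mu{\E F}\le0$. Lemma~\ref{l:run} applies for every $T$, with a finite $W$ that depends neither on $T$ nor on the learning rates. \qed

\subsection{Proof of Proposition~\ref{p:alld}}
Let $A=2\sqrt{n/k}$. For a set $S$ of size $h$ and a vector $\mu\in\R^d$, define
\[
\rho_u(S,\mu)=\max_{U\subset S,\,|U|\ge u}\norm{\bar x_U-\mu},\qquad
\Phi(S,\mu)=\min_{U\subset S,\,|U|\ge k}\ip\mu{\bar x_U}-4A\rho_{n/6}^2-\rho_k^2/A .
\]
Let $F(x)$ be the maximizer of $\Psi(y)=\inf_{S,\mu}\{2\ip y\mu-\Phi(S,\mu)\}-\norm y^2/A$. Since $-\Phi$ grows quadratically in $\mu$, the function $\Psi$ is finite and continuous in $(x,y)$. It is strongly concave in $y$, so $F$ is well defined and continuous.

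We claim that $\Psi(F(x))\ge0$. Each pair $(S,\mu)$ restricts $y$ to a compact set, so it suffices to consider finitely many pairs. By the minimax theorem, it then suffices to show that $\E\Phi\le A\norm{\E\mu}^2$ for every finitely supported distribution on pairs.

Pick a pair $(S_1,\mu_1)$ in the support with minimal $\rho_{n/6}$. The first class consists of the pairs with $|S\cap S_1|\ge n/6$, and the second class of all others. Among any three sets of size $h>n/2$, two share at least $n/6$ elements. So any two sets of the second class do. Within each class, every $\mu$ is therefore within $2\rho_{n/6}(S,\mu)$ of the vector belonging to the pair with minimal $\rho_{n/6}$.

Let the classes have probabilities $\alpha$ and $1-\alpha$. Draw $(S,\mu)$ and $(S',\mu')$ independently from them, repeating the first pair if $\alpha=1$. Put $g=\alpha\mu+(1-\alpha)\mu'$. The bound on the spread of each class gives $\E\norm g^2\le\norm{\E g}^2+4\E\rho_{n/6}^2$. The set $U=S\cap S'$ has at least $k$ elements, and
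\[
\alpha\ip\mu{\bar x_U}+(1-\alpha)\ip{\mu'}{\bar x_U}=\norm g^2+\ip g{\bar x_U-g}\le A\norm g^2+\frac{\alpha\rho_k(S,\mu)^2+(1-\alpha)\rho_k(S',\mu')^2}A .
\]
Since $\E g$ is the mean of $\mu$ under the original distribution, taking expectations proves the claim.

With $\gamma=1/(AL)$, smoothness and the claim give $Q(\theta_{t+1})\le Q(\theta_t)-\frac\gamma2\Phi(H,\nabla_t)$, where $\nabla_t=\nabla Q(\theta_t)$. Condition on $\theta_t$. The matrix of honest errors $x_i-\nabla_t$ has expected squared operator norm at most $K((d+n)s^2+n\upsilon_b^2)$. Dividing this by $u$ bounds $\E\rho_u^2$. The minimum in $\Phi$ is attained on a set of size $k$, and there are at most $(en/k)^k$ such sets. The Gaussian maximal inequality and Cauchy--Schwarz give
\[
\E\min_U\ip{\nabla_t}{\bar x_U}\ge\norm{\nabla_t}^2-\norm{\nabla_t}\Big(s\sqrt{2\ln(en/k)}+\upsilon_b\sqrt{n/k}\Big).
\]
Since $\ln(en/k)\le2\sqrt{n/k}$, we obtain
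\[
\E\Phi(H,\nabla_t)\ge\frac12\norm{\nabla_t}^2-K\Big(\frac{(d+n)s^2}{\sqrt{nk}}+\frac nk\upsilon_b^2\Big).
\]
Summing over $t$ completes the proof. \qed

\end{document}
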